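# The Price of Gaussianization for Covariate Balance: A Sharp Worst-Case Rate and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussianized design assigns treatments by thresholding a Gaussian vector whose correlation matrix is optimized for covariate balance. This paper determines what the restriction costs in the worst case. Consider two equally likely arms and $n$ covariate vectors in the unit ball of $\mathbb R^d$. We prove that the worst-case operator-norm imbalance of the globally optimal Gaussianized design has exact order $\sqrt{\min(d,n/\log n)}$. Unrestricted designs attain imbalance at most one in polynomial time. The restricted problem is also harder to approximate. We give a randomized polynomial-time algorithm with imbalance $O(\sqrt n)$, and show that distinguishing optimal value zero from optimal value at least $n^{1/2-\varepsilon}$ is NP-hard when $d$ may be as large as $n$. For a fixed number $K\ge3$ of equally weighted arms under quantile thresholding, the worst-case imbalance has order $n$.

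## 1 Introduction

Balancing covariates at the design stage lowers the variance of treatment effect estimators. Guo, Liang and Toulis (2025) propose to do this by *Gaussianization*. They set $D_i=g(T_i)$, where $T\sim\mathcal N(0,\Sigma)$ and $g$ cuts the real line at normal quantiles, and they optimize balance over

$$\mathcal E=\{\Sigma\in\mathbb R^{n\times n}:\Sigma\succeq0,\ \Sigma_{ii}=1\}.$$

Their algorithm finds local optimizers. They acknowledge that only some designs have this form, and argue that the restriction may be worth accepting because unrestricted design optimization is NP-hard.

We address two questions about this trade: (i) How much balance is lost, even if the Gaussianized problem is solved globally? (ii) Is the Gaussianized problem easier to approximate?

With two arms, the assignment vector is $Z=\operatorname{sign}(T)$. Its covariance is $f(\Sigma)$, where $f(\rho)=\frac2\pi\arcsin\rho$ acts elementwise. For covariates $X\in\mathbb R^{n\times d}$ with rows $X_i$, define

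$$\operatorname{Imb}(X,\Sigma)=\|X^\top f(\Sigma)X\|_{\rm op},\qquad \operatorname{OPT}(X)=\min_{\Sigma\in\mathcal E}\operatorname{Imb}(X,\Sigma).$$

Up to a constant factor, this is the operator-norm program of Guo et al. If the potential outcomes satisfy $Y(1)+Y(2)=X\beta$, then $\operatorname{Imb}/n^2$ is the largest mean squared error of the Horvitz–Thompson estimator of the average treatment effect over $\|\beta\|\le1$.

The table gives our answers when $\|X_i\|\le1$. The results for unrestricted designs are due to Harshaw et al. (2024) and Zhang (2022).

| Two arms, operator norm | Unrestricted | Gaussianized |
|---|---|---|
| Worst-case optimal value | $1$ | $\Theta(\sqrt{\min(d,n/\log n)})$ |
| Polynomial-time guarantee | $1$ | $O(\sqrt n)$ |
| NP-hard to distinguish from zero | a constant | $n^{1/2-\varepsilon}$ |

The lower bounds range over all of $\mathcal E$, with no constraint on rank, locality or robustness. No improvement of the optimizer can avoid them.

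### 1.1 An Example: Balancing an Intercept

Take $X=\mathbf 1$, so that balance means control of the arm sizes. With three arms, the indicator of the middle arm is an even function of $T_i$. By Mehler's formula, any two such indicators are nonnegatively correlated. The size of this arm therefore has variance at least $2n/9$ for every $\Sigma$, which is its variance under independent assignment.

With two arms and even $n$, this obstruction disappears: pairing the units and setting $T_j=-T_i$ in each pair balances the arms exactly. More generally, let $u_1,\dots,u_N\in\{0,\pm1\}^n$ have supports that partition the units. We call $\Sigma=\sum_ju_ju_j^\top$ a *signed cluster design*. It satisfies $f(\Sigma)=\Sigma$, so

$$\operatorname{Imb}(X,\Sigma)=\Big\|\sum_jv_jv_j^\top\Big\|_{\rm op},\qquad v_j=X^\top u_j.\tag{1}$$

Small clusters contribute many terms to (1), while large clusters can contribute long vectors $v_j$. We will see that the best compromise is optimal, in worst-case order, among all two-arm Gaussianized designs.

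## 2 Related Work

Our benchmark is the Gram–Schmidt Walk (GSW) of Bansal et al. (2018). Harshaw et al. (2024) prove that, for vectors of norm at most one, it produces in polynomial time mean-zero signs $z_i$ with

$$\mathbb E\exp\Big\langle\theta,\sum_iz_iX_i\Big\rangle\le e^{\|\theta\|^2/2}\quad\text{for all }\theta.\tag{2}$$

In particular, its imbalance is at most one. Zhang (2022), following Charikar, Newman and Nikolov (2011), derives a constant hardness gap for unrestricted designs from set splitting. We start from the same problem and amplify the gap to $n^{1/2-\varepsilon}$. By (2), such an amplification must use the Gaussian structure.

Thresholding a Gaussian vector is the rounding of Goemans and Williamson (1995). Recent uses in design include Thiyageswaran et al. (2026) and Borusyak, Hull and Munro (2026). The latter prove a constant-factor guarantee for a *maximization* problem from $\arcsin(\Sigma)\succeq\Sigma$. That inequality gives no guarantee for minimization. The closest negative result we know is by Chewi et al. (2021), who show that rounding a particular optimal Gaussian coupling can give large discrepancy. Our bounds hold for every coupling.

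The proofs adapt several classical ideas: Beck's partial coloring method, Maurey's empirical method, Turán's power-sum method, and hyperplane hashing (Charikar, 2002). We indicate where each enters.

## 3 The Worst-Case Rate

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. The symbol $\circ$ marks elementwise powers, and $\|\cdot\|$ is the Euclidean norm. Let

$$V(n,d)=\sup\{\operatorname{OPT}(X):X\in\mathbb R^{n\times d},\ \max_i\|X_i\|\le1\}.$$

**Theorem 1.** *For all $n\ge2$ and $d\ge1$,*

$$c\sqrt{\min(d,n/\log n)}\le V(n,d)\le C\sqrt{\min(d,n/\log n)}.$$

*The upper bound is achieved by signed cluster designs.*

Appending a covariate cannot decrease imbalance. Hence, with one more covariate, the lower bound also holds for rows of norm exactly one.

### 3.1 Constructing Good Clusters

The upper bound uses an information-theoretic form of partial coloring.

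**Lemma 1.** *Let $h\ge1$ and $q\ge2^{16}$ be integers, and let $X$ have $qh$ rows of norm at most one. There is a random $u\in\{0,\pm1\}^{qh}$, always with at least $h$ nonzero entries, such that $v=X^\top u$ satisfies*

$$\|v\|^2\le16h,\qquad \mathbb Ee^{\langle\theta,v\rangle}\le2e^{16\|\theta\|^2/\log q}\quad\text{for all }\theta.$$

We combine clusters through a sequential version of the usual net argument for matrices with independent columns.

**Lemma 2.** *Let $v_1,\dots,v_N$ be adapted to a filtration $(\mathcal F_j)$. Suppose that $\|v_j\|^2\le R$ and $\mathbb E[e^{\langle\theta,v_j\rangle}\mid\mathcal F_{j-1}]\le2e^{\sigma^2\|\theta\|^2/2}$ for all $j,\theta$. With probability at least $1/2$,*

$$\Big\|\sum_jv_jv_j^\top\Big\|_{\rm op}\le8R+384N\sigma^2.$$

Clusters of size about $h$ thus lead to the trade-off $h+n/(h\log n)$, whose minimum has order $\sqrt{n/\log n}$.

### 3.2 Constructing Hard Covariates

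By Wallis's inequality,

$$f(\rho)=\sum_{m\text{ odd}}a_m\rho^m,\qquad a_m\ge\tfrac12m^{-3/2}.\tag{3}$$

Every $\Sigma^{\circ m}$ is positive semidefinite, so a good design must balance all these powers at once. The next two lemmas supply covariates for which this is impossible.

**Lemma 3.** *Let $n$ be sufficiently large, let $\sqrt n\le p\le n$, and put $s=p/\log n$. There is $U\in\mathbb R^{n\times p}$ with unit rows and the following properties.*

*(a) For all $x\in\mathbb R^n$, $\ \|x\|\le C(\|U^\top x\|+\|x\|_1/\sqrt s)$.*

*(b) Let $1\le L\le s$. If $N\succeq0$ has diagonal entries at most one and columns of squared norm at most $L$, then*

$$\operatorname{tr}(U^\top N^{\circ5}U)\ge\sum_iN_{ii}^5-Cn\sqrt{L/s}.$$

**Lemma 4.** *Let $\delta=3^{-7}$. There is an absolute constant $\kappa>1$ such that, whenever $x\in[-1,1]^b$ and $\max_t|x_t|\ge\delta$, some positive odd $m<2b$ satisfies*

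$$\Big|\sum_{t=1}^b2^{-t}x_t^m\Big|\ge\kappa^{-b}.$$

The hard matrix has three blocks. One has geometric weights, as in Lemma 4. A second, from Lemma 3, has about $n/\log n$ columns. Together they prevent $\Sigma$ from placing most of its trace on large eigenvalues. The third has about $\sqrt{n\log n}$ columns and cannot be balanced by any remaining $\Sigma$. The complete proof is in Section A.1.

## 4 The Complexity of Gaussianized Design Optimization

The following procedure is efficient and has the optimal exponent of $n$.

**Procedure 1 (GSW Cluster Design).**

1. Split the units into at most $h=\lceil\sqrt n\rceil$ groups of size at most $h$.
2. In group $j$, run GSW repeatedly until its signs $u_j$ satisfy $\|X^\top u_j\|^2\le2h$.
3. Set $\Sigma=\sum_ju_ju_j^\top$. Return $\Sigma$ if $\operatorname{Imb}(X,\Sigma)\le400h$, and otherwise go back to Step 2.

**Theorem 2.** *Let the rows of $X$ have norm at most one.*

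*(a) Procedure 1 returns $\Sigma\in\mathcal E$ with $\operatorname{Imb}(X,\Sigma)\le400\lceil\sqrt n\rceil$, using polynomially many arithmetic operations in expectation.*

*(b) Fix $\varepsilon\in(0,1/2)$. For rational $X$ with $d\le n$, it is NP-hard to distinguish $\operatorname{OPT}(X)=0$ from $\operatorname{OPT}(X)\ge n^{1/2-\varepsilon}$.*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best exponent of $n$ in the additive error of a randomized polynomial-time algorithm is exactly $1/2$.

Part (b) rests on a comparison that holds for every outcome vector. Draw $k\ge2$ independent assignments $Z^{(1)},\dots,Z^{(k)}$ from the design. Put two units in the same cluster if their assignments agree in all draws or disagree in all draws. Give unit $i$ the sign $Z_i^{(1)}$. This defines random signed clusters $u_1,\dots,u_N$.

**Proposition 1.** *For every $\Sigma\in\mathcal E$ and positive odd $r$, we have $f(\Sigma)^{\circ r}\preceq rf(\Sigma)$. Consequently, the clusters above satisfy*

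$$\mathbb E\sum_ju_ju_j^\top\preceq\frac k2f(\Sigma).$$

When $k$ is a large multiple of $\log n$, units in a cluster are almost perfectly correlated, up to sign. The proposition then lets us analyze an arbitrary $\Sigma$ combinatorially, at a logarithmic cost.

## 5 Three or More Treatment Arms

For $K$ equally likely arms under the quantile map, Guo et al. write the covariance of the indicators of arm $k$ as $f_k(\Sigma)$ and minimize

$$F(X,\Sigma)=\sum_{k=1}^Kw_k^2\|X^\top f_k(\Sigma)X\|_{\rm norm},\qquad\mathrm{norm}\in\{\mathrm{op},\mathrm{nuc}\}.$$

Here the limitation is more severe, and its proof is elementary.

**Theorem 3.** *Fix $K\ge3$, weights $w$ with $w_1\ne0$, and either norm. Implied constants may depend on $K$ and $w$.*

*(a) For every $d\ge1$, the supremum of $\min_\Sigma F(X,\Sigma)$ over $\|X_i\|\le1$ is $\Theta(n)$.*

*(b) The design $\Sigma=\mathbf 1\mathbf 1^\top$, which gives all units the same treatment, is always within a factor $O(n)$ of optimal. For fixed $\varepsilon>0$, approximating the optimum within a factor $n^{1-\varepsilon}$ is NP-hard on inputs with $d\le n$.*

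## 6 Conclusion

For two arms, Gaussianization raises both the worst-case operator-norm imbalance and the additive hardness gap from a constant to a power of the problem size. These are worst-case statements with unoptimized constants, and they are compatible with the gains that Guo et al. observe in simulations. We leave open whether imbalance $O(\sqrt d)$ is attainable in polynomial time when $n\gg d$.

## A Main Proofs

### A.1 Proof of Theorem 1

Padding with zeros shows that $V$ is nondecreasing in both arguments. Also $1=V(1,1)\le V(n,d)\le n$, where the last bound uses $\Sigma=I_n$. We may therefore assume that $n$ is large.

**Step 1. Upper bound in $n$.** Let $h=\lceil\sqrt{n/\log n}\rceil$ and $q=\lceil n^{1/4}\rceil$. While at least $qh$ units remain, apply Lemma 1 to $qh$ of them and remove the support of $u$ as a cluster. This creates at most $n/h$ clusters. Pad the sequence of cluster sums with zeros to length $\lfloor n/h\rfloor$. By Lemma 2, some realization contributes at most $C(h+n/(h\log n))$ to (1).

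Fewer than $qh$ units remain. Repeat the construction on them with $2^{16}$ in place of $q$. This creates at most $\lceil n^{1/4}\rceil$ clusters, and some realization contributes at most $C(h+n^{1/4})$. Make the remaining units singletons, at cost at most $2^{16}h$. The triangle inequality gives $V(n,d)\le C\sqrt{n/\log n}$.

**Step 2. Upper bound in $d$.** Choose $n_0=\lceil Cd\log(2d)\rceil$ with $2^{n_0-1}>(2n_0+1)^d$. The sums over even-sized subsets of any $n_0$ rows lie in a ball of radius $n_0$. By volume comparison, two of these sums are within distance one. Their difference is a signed sum $X^\top u$ of at least two rows, with norm at most one.

Replace those rows by the single row $X^\top u$. A signed cluster design for the smaller instance lifts, with the same imbalance, by setting $T_i=u_iT_{\rm new}$ on the support of $u$. Repeating this reduction gives

$$V(n,d)\le V(n_0,d)\le C\sqrt{n_0/\log n_0}\le C\sqrt d.$$

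**Step 3. The hard instance.** Let $b=\lfloor\log n/(20\log\kappa)\rfloor$, so that $\kappa^{2b}\le n^{1/10}$. Split the units into groups of size $b$, the last possibly smaller. Let $W$ have one column per group, with entry $2^{-t}$ at the group's $t$-th unit and zeros elsewhere. Take $H_1$ and $H_2$ from Lemma 3, with $p_1=\lceil n/\log n\rceil$ and $p_2=\lceil\sqrt{n\log n}\rceil$ columns. Define

$$X=[W,H_1,H_2]/\sqrt3.$$

Its rows have norm at most one, and it has at most $C_1n/\log n$ columns for an absolute $C_1\ge1$.

Put $\Lambda=\epsilon\sqrt{n/\log n}$, where the absolute constant $\epsilon\in(0,1)$ is chosen below. Take $n$ large enough that $\Lambda\ge1$. Suppose, for a contradiction, that $\operatorname{Imb}(X,\Sigma)\le\Lambda/3$ for some $\Sigma\in\mathcal E$.

Let $0\preceq M\preceq\Sigma$, and let $U$ be any of the three blocks. The Schur product theorem gives $M^{\circ m}\preceq\Sigma^{\circ m}$. By (3), for every odd $m$,

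$$\|U^\top M^{\circ m}U\|_{\rm op}\le2m^{3/2}\Lambda.\tag{4}$$

Each column $x$ of $M$ satisfies $xx^\top\preceq M$, by Cauchy–Schwarz and $M_{ii}\le1$. Therefore

$$\|x\|^2\le\|M\|_{\rm op},\qquad\|U^\top x^{\circ m}\|^2\le2m^{3/2}\Lambda.\tag{5}$$

Since $\operatorname{rank}(M^{\circ m})\le\operatorname{rank}(M)^m$, inequality (4) also gives

$$\operatorname{tr}(U^\top M^{\circ m}U)\le2m^{3/2}\Lambda\operatorname{rank}(M)^m.\tag{6}$$

**Step 4. Three spectral ranges.** Split the spectral decomposition of $\Sigma$ into three parts at the thresholds $n^{11/12}$ and $n/\log^3n$. One part, $M$, has trace at least $n/3$. By Jensen's inequality, $\sum_iM_{ii}^r\ge3^{-r}n$ for all $r\ge1$.

*Case 1: eigenvalues above $n/\log^3n$.* Here $\operatorname{rank}(M)\le\log^3n$. Fix a column $x$ of $M$. By Lemma 4 and (5), the number of groups containing an entry with $|x_i|\ge\delta$ is at most

$$\kappa^{2b}\sum_{m<2b,\ m\text{ odd}}\|W^\top x^{\circ m}\|^2\le Cn^{1/10}b^{5/2}\Lambda.$$

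Thus $x$ has at most $n^{2/3}$ such entries.

Choose an odd $m\in[\log\log n,\log\log n+2]$. The columns of $N=M^{\circ m}$ have squared norm at most $n^{2/3}+n\delta^{2m}\le L:=2n\delta^{2m}$. For $H_1$ we have $s\ge n/\log^2n$, so

$$\sqrt{L/s}\le\sqrt2\,3^{-7m}\log n=o(3^{-5m}).$$

Lemma 3(b) gives $\operatorname{tr}(H_1^\top M^{\circ5m}H_1)\ge\frac12 3^{-5m}n=n^{1-o(1)}$. However, (6) bounds this trace by $2(5m)^{3/2}\Lambda(\log n)^{15m}=n^{1/2+o(1)}$, a contradiction.

*Case 2: eigenvalues in $(n^{11/12},n/\log^3n]$.* Here $\operatorname{rank}(M)\le n^{1/12}$. By (5), Lemma 3(b) applies to $H_1$ with $N=M$ and $L=n/\log^3n$. It gives $\operatorname{tr}(H_1^\top M^{\circ5}H_1)\ge(3^{-5}-o(1))n$. However, (6) bounds this trace by $C\Lambda n^{5/12}=o(n)$.

*Case 3: eigenvalues at most $n^{11/12}$.* Each column $x$ of $M$ has $\|x\|^2\le n^{11/12}$. At most $n^{299/300}$ of its entries exceed $n^{-1/25}$ in absolute value. Hence $y=x^{\circ25}$ satisfies

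$$\|y\|_1\le n^{299/600}\|y\|+1.$$

Lemma 3(a) for $H_1$, together with (5), yields $\|y\|\le C\sqrt\Lambda+o(1)\|y\|+o(1)$. Thus $\|y\|^2\le C_2\Lambda$, with $C_2\ge1$ independent of $\epsilon$.

For $H_2$ we have $s\ge\sqrt{n/\log n}$. If $C_2\epsilon\le1$, Lemma 3(b) applies with $N=M^{\circ25}$ and $L=C_2\Lambda$. Combining it with (4),

$$(3^{-125}-C\sqrt\epsilon)n\le\operatorname{tr}(H_2^\top M^{\circ125}H_2)\le C\Lambda p_2\le C\epsilon n.$$

This is false for a sufficiently small absolute $\epsilon$.

**Step 5. General dimensions.** We have shown that $V(n,d)\ge c\sqrt{n/\log n}$ when $n$ is large and $d\ge C_1n/\log n$. In general, let $t=\min(d,n/\log n)$. If $t$ is below a sufficiently large constant, use $V\ge1$. Otherwise choose $n'\le n$ with $t/(2C_1)\le n'/\log n'\le t/C_1$. Then $V(n,d)\ge V(n',d)\ge c\sqrt t$. ∎

### A.2 Proof of Proposition 1

The function $y(\rho)=\sinh(t\arcsin\rho)$ solves $(1-\rho^2)y''-\rho y'=t^2y$. Its Taylor coefficients therefore satisfy $y_1=t$ and $y_{m+2}=\frac{m^2+t^2}{(m+1)(m+2)}y_m$. Those of $\arcsin\rho$ obey the same recursion with $t=0$. This gives the classical expansion

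$$y_m=\frac\pi2a_m\,t\prod_{j<m,\ j\text{ odd}}(1+t^2/j^2)\qquad(m\text{ odd}).$$

The product is bounded, coefficient by coefficient in $t$, by the infinite product over positive odd $j$, which equals $\cosh(\pi t/2)$. Comparing coefficients of $t^r$ gives

$$\frac{[\rho^m](\arcsin\rho)^r}{r!}\le a_m\frac{(\pi/2)^r}{(r-1)!}.$$

Hence $rf-f^r$ has nonnegative, summable Taylor coefficients. The Schur product theorem proves the first claim.

By independence of the draws, $\mathbb E\sum_ju_ju_j^\top=P(f(\Sigma))$ elementwise, where

$$P(x)=\Big(\frac{1+x}2\Big)^k-\Big(\frac{1-x}2\Big)^k.$$

This polynomial is odd and has nonnegative coefficients. The first claim gives $P(f(\Sigma))\preceq P'(1)f(\Sigma)=\frac k2f(\Sigma)$. ∎

### A.3 Proof of Theorem 2

For part (a), inequality (2) shows that each group sum has mean zero and covariance at most the identity. It lies in a space of dimension at most $h$, so its expected squared norm is at most $h$. Each attempt in Step 2 of Procedure 1 thus succeeds with probability at least $1/2$. The accepted sums satisfy Lemma 2 with $R=2h$, $\sigma=1$ and $N\le h$. Hence Step 3 also succeeds with probability at least $1/2$.

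Part (b) uses two known results.

* **Set splitting** (Guruswami, 2004; Spielman and Zhang, 2022, Lemma 3.2). Consider matrices $A\in\{0,1\}^{n\times m}$ with four ones per column and at most three per row. For some constant $\gamma>0$, it is NP-hard to distinguish the following cases. YES: $A^\top z=0$ for some $z\in\{\pm1\}^n$. NO: $A^\top z$ has at least $\gamma m$ nonzero entries for every such $z$. After deleting zero rows, $n/4\le m\le3n/4$.

* **Expanders** (Guruswami, Umans and Vadhan, 2009). For fixed $\varepsilon>0$ and any $s\le m$, one can construct in polynomial time a bipartite graph with $m$ left vertices of degree $D\le(\log m)^{O(1)}$ and $p\le s^{1+\varepsilon}(\log m)^{O(1)}$ right vertices, such that every left set $S$ of size at most $s$ has at least $\frac34D|S|$ neighbors. We may remove parallel edges by making $D$ copies of each right vertex.

**Step 1. The reduction.** Take $s=\lceil\sqrt n\rceil$. Let $\Phi\in\mathbb R^{m\times p}$ be the adjacency matrix of the expander, divided by $\lceil\sqrt D\rceil$. Its rows have norm at most one. If $|S|\le s$, at least $D|S|/2$ right vertices have exactly one neighbor in $S$. Therefore

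$$\|\Phi^\top y\|^2\ge|\operatorname{supp}y|/8\quad\text{for }y\in\mathbb Z^m\text{ with }|\operatorname{supp}y|\le s.\tag{7}$$

Set $X=\frac14[A,A\Phi]$. Its rows have squared norm at most $(3+9)/16$, and it has $m+p\le n$ columns for large $n$. In the YES case, $\Sigma=zz^\top$ has imbalance zero.

Now assume the NO case. Fix any $\Sigma\in\mathcal E$ and put $\Lambda=16\operatorname{Imb}(X,\Sigma)$.

**Step 2. Extract clusters.** Let $\eta=\gamma/16$ and $k=\lceil6\log n/\eta\rceil$, and draw the clusters of Proposition 1. Then

$$\mathbb E\sum_j\|\Phi^\top A^\top u_j\|^2\le\tfrac k2\operatorname{tr}(\Phi^\top A^\top f(\Sigma)A\Phi)\le kp\Lambda/2.$$

Units $i,i'$ fall in one cluster with relative sign $\sigma$ with probability $((1+\sigma f(\Sigma_{ii'}))/2)^k$. This is at most $n^{-3}$ if $\sigma f(\Sigma_{ii'})<1-\eta$. By a union bound and Markov's inequality, we can fix a realization such that

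$$\sum_j\|\Phi^\top A^\top u_j\|^2\le kp\Lambda\tag{8}$$

and $u_j(i)u_j(i')f(\Sigma_{ii'})\ge1-\eta$ whenever $i,i'$ belong to cluster $j$.

Call a cluster *small* if it has at most $s/3$ units. Call a column $e$ of $A$ *exposed* if $(A^\top u_j)_e\ne0$ for some small cluster $j$. For small clusters, $A^\top u_j$ has support of size at most $s$. By (7) and (8), at most $8kp\Lambda$ columns are exposed.

**Step 3. Count dimensions.** Let $Z$ be a fresh draw from the design, and put $Y=A^\top Z$. The entries of $Y$ lie in $\{0,\pm2,\pm4\}$, so $\mathbb E\|Y\|^2\ge4\gamma m$.

Pick a unit $i_j$ in each cluster. Define $\zeta_j=u_j(i_j)Z_{i_j}$ and $\widetilde Z=\sum_j\zeta_ju_j$. By Step 2, $\mathbb E(Z_i-\widetilde Z_i)^2\le2\eta$ for all $i$.

Let $\mathcal H\subset L^2$ be the span of the $\zeta_j$ over the clusters that are not small. Its dimension is at most $3n/s\le3\sqrt n$. If $e$ is not exposed, then $(A^\top\widetilde Z)_e\in\mathcal H$, so the squared distance from $Y_e$ to $\mathcal H$ is at most $32\eta$. If $e$ is exposed, it is at most $16$.

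For any unit element $\psi\in L^2$, Cauchy–Schwarz gives

$$\sum_e(\mathbb E\psi Y_e)^2\le\|A^\top f(\Sigma)A\|_{\rm op}\le\Lambda.$$

Sum this over an orthonormal basis of $\mathcal H$ and add the squared distances. We obtain

$$4\gamma m\le\mathbb E\|Y\|^2\le3\sqrt n\,\Lambda+32\eta m+128kp\Lambda.$$

Since $32\eta=2\gamma$,

$$\Lambda\ge\frac{2\gamma m}{3\sqrt n+128kp}\ge\frac{n^{1/2-\varepsilon/2}}{(\log n)^{O(1)}}.$$

Thus $\operatorname{OPT}(X)\ge n^{1/2-\varepsilon}$ for large $n$. ∎

### A.4 Proof of Theorem 3

Constants in this proof depend on $K$ and $w$. Let $q_1\ne0$ be the $1/K$ normal quantile and $\phi$ the normal density. The second Hermite coefficient of $\mathbb I\{t\le q_1\}$ is $-q_1\phi(q_1)/\sqrt2\ne0$. Mehler's formula (Guo et al., Lemma 2) gives $f_1(\Sigma)\succeq c\Sigma^{\circ2}$.

Write $\Sigma_{ij}=\langle\xi_i,\xi_j\rangle$ with unit vectors $\xi_i\in\mathbb R^n$. Comparing Frobenius norm and trace,

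$$y^\top\Sigma^{\circ2}y=\Big\|\sum_iy_i\xi_i\xi_i^\top\Big\|_F^2\ge\frac1n\Big(\sum_iy_i\Big)^2.$$

Hence $F(X,\Sigma)\ge c\|X^\top\mathbf 1\|^2/n$. Taking all rows equal to one unit vector gives the lower bound in (a), and $F(X,I_n)\le Cn$ gives the upper bound. Also $F(X,\mathbf 1\mathbf 1^\top)\le C\|X^\top\mathbf 1\|^2$, which proves the first claim in (b).

For hardness, take an instance of the NP-complete problem Partition: positive integers $\omega_1,\dots,\omega_b$ with sum $2S$. Let $R=(b+2)^{\lceil2/\varepsilon\rceil}$, and let $e_r,e_r'$, for $r\in\mathbb Z/R$, be the standard basis of $\mathbb R^{2R}$. For each $r$, create a *copy* consisting of $b$ items $\omega_te_r$, a left connector $-Se_r-e'_{r-1}$, and a right connector $-Se_r+e'_r$. These $n=R(b+2)$ integer vectors $y_i$ sum to zero. Put $X_i=(1,n^2y_i)$. Rescaling $X$ does not affect approximation ratios.

Suppose the numbers split into two parts of equal sum. Cluster the right connector and first part of copy $r$ with the left connector and second part of copy $r+1$, using positive signs. Each cluster has $b+2$ units whose vectors $y_i$ sum to zero. This design has $F\le Cn(b+2)$.

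Suppose there is no such split. A subset with $\sum y_i=0$ cannot contain exactly one connector of a copy, so it contains all or none of each copy. The coordinates $e_r'$ then force it to be empty or full.

Fix any $\Sigma$, and let $I$ be the set assigned to arm 1. If $I$ is empty or full with probability at least $1/2$, then $\operatorname{Var}|I|\ge n^2/(2K^2)$. Otherwise the mean-zero vector $n^2\sum_{i\in I}y_i$ has expected squared norm at least $n^4/2$, in dimension $2R<n$. In both cases $F\ge cn^2$. The gap $cn/(b+2)$ exceeds $n^{1-\varepsilon}$ for large inputs. ∎

## B Proofs of Supporting Lemmas

### B.1 Proof of Lemma 1

Divide the rows into $h$ bins of size $q$. Independently pick a uniform index $J_t$ from each bin. Put $w(J)=\sum_tX_{J_t}$ and $Y=w(J)+\sigma G$, where $G$ is an independent standard Gaussian vector and $\sigma^2=8/\log q$. Given $Y$, draw an independent copy $J'$ from the conditional law of $J$. Set $u=\sum_t(e_{J_t}-e_{J'_t})$.

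The pairs $(J,Y)$ and $(J',Y)$ have the same law. Hence $G'=(Y-w(J'))/\sigma$ is standard Gaussian, and $v=w(J)-w(J')=\sigma(G'-G)$. Cauchy–Schwarz gives $\mathbb Ee^{\langle\theta,v\rangle}\le e^{2\sigma^2\|\theta\|^2}$. Also $\mathbb E\|w-\mathbb Ew\|^2\le h$, so $\mathbb E\|v\|^2\le4h$.

Comparing the conditional law of $Y$ with $\mathcal N(\mathbb Ew,\sigma^2I)$ bounds the mutual information $I(J;Y)$ by $h/(2\sigma^2)$. Data processing, subadditivity of entropy and Fano's inequality give

$$\frac{h\log q}{16}\ge I(J;J')\ge\sum_t\big(\mathbb P(J_t=J'_t)\log q-\log2\big).$$

As $q\ge2^{16}$, the expected number of bins with $J_t=J'_t$ is at most $h/8$. By Markov's inequality, with probability at least $1/2$ there are at most $h/2$ such bins and $\|v\|^2\le16h$. On this event $u$ has at least $h$ nonzero entries. Conditioning on it increases the moment generating function by at most a factor of two. ∎

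### B.2 Proof of Lemma 2

Fix a unit vector $\alpha\in\mathbb R^N$. Put $S_j=\sum_{i\le j}\alpha_iv_i$ and $t=2R+96N\sigma^2$. Let $\nu$ be the first $j$ with $\|S_j\|^2>t$, or infinity if there is none. Define

$$Q=\sum_{j\le\min(\nu,N)}\alpha_j\langle v_j,S_{j-1}\rangle.$$

Successive conditioning gives $\mathbb Ee^{\lambda Q}\le2^Ne^{\lambda^2\sigma^2t/2}$. If $\nu\le N$, then $t<\|S_\nu\|^2\le R+2Q$, so $Q>t/4$. Hence

$$\mathbb P(\|S_N\|^2>t)\le2^Ne^{-t/(32\sigma^2)}\le2^Ne^{-3N}.$$

Take a union bound over a $1/2$-net of the sphere with at most $5^N$ points. Since $10e^{-3}<1/2$, the matrix $[v_1,\dots,v_N]$ has operator norm at most $2\sqrt t$ with probability at least $1/2$. ∎

### B.3 Proof of Lemma 3

Draw the entries of $U$ independently and uniformly from $\{\pm p^{-1/2}\}$.

**Step 1. Restricted isometry.** By Baraniuk et al. (2008), there is an event $\Omega$ of probability at least $3/4$ on which $\frac12\|x\|\le\|U^\top x\|\le\frac32\|x\|$ for all $x$ with at most $s_0=\lfloor cs\rfloor$ nonzero entries.

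For general $x$, sort the coordinates by decreasing magnitude and cut them into blocks of size $s_0$. The norms of all blocks after the first sum to at most $\|x\|_1/\sqrt{s_0}$. On $\Omega$, the triangle inequality then gives (a), as well as

$$\|U^\top x\|\le C(\|x\|+\|x\|_1/\sqrt s).\tag{9}$$

**Step 2. A tail bound for one matrix.** For a fixed matrix $B$ with rows $B_i$, define

$$\Gamma(B)=\sum_{j<i}B_{ij}\langle U_i,U_j\rangle,\qquad|B|_*=\max_i\big(\|B_i\|+\|B_i\|_1/\sqrt s\big).$$

Let $y_i=\sum_{j<i}B_{ij}U_j$. Revealing the rows of $U$ in order gives

$$\mathbb E\exp\Big(\lambda\Gamma(B)-\frac{\lambda^2}{2p}\sum_i\|y_i\|^2\Big)\le1.$$

On $\Omega$, inequality (9) gives $\|y_i\|\le C|B|_*$. Consequently, for $t>0$,

$$\mathbb P\big(\Omega\cap\{|\Gamma(B)|>C|B|_*\sqrt{nt/p}\}\big)\le2e^{-t}.\tag{10}$$

**Step 3. Unbiased sketches.** We apply Maurey's sampling idea at several scales. Given $N$ as in (b), let $Z$ be the sign of a centered Gaussian vector with covariance $N+I_n-\operatorname{diag}(N)$. Put $\rho_{ij}=\mathbb EZ_iZ_j$. For $i\ne j$, we have $N_{ij}=\sin(\pi\rho_{ij}/2)$ and $|\rho_{ij}|\le|N_{ij}|$.

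Fix an integer $r\ge5$. For each $\ell\ge1$, let $k_\ell=\ell4^\ell\lceil10\log n\rceil$. Form five matrices $\hat\rho^{\ell,0},\dots,\hat\rho^{\ell,4}$, each the average of $ZZ^\top$ over $k_\ell$ fresh independent draws. Let $z$ be the elementwise product of $r-4$ further independent draws.

For $i\ne j$, let $\tau_{ij}$ be the first $\ell$ with $|\hat\rho^{\ell,0}_{ij}|\ge2^{1-\ell}$. Define

$$B^\ell_{ij}=\mathbb I\{\tau_{ij}=\ell\}\,z_iz_j\prod_{a=1}^4\hat\rho^{\ell,a}_{ij},\qquad B^\ell_{ii}=0.$$

If $\rho_{ij}\ne0$, then $\tau_{ij}$ is finite almost surely. Independence therefore gives

$$\mathbb E\sum_\ell B^\ell_{ij}=\rho_{ij}^r\qquad(i\ne j).\tag{11}$$

The matrix $B^\ell$ is a fixed function of $n(\sum_{j\le\ell}k_j+4k_\ell+1)\le7nk_\ell$ signs. It thus belongs to a family $\mathcal B_\ell$ of at most $2^{7nk_\ell}$ matrices that does not depend on $N$, $L$ or $r$.

Apply (10) with $t=6nk_\ell$ and take a union bound over all these families. We can then fix $U\in\Omega$ such that

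$$|\Gamma(B)|\le Cn|B|_*\sqrt{k_\ell/p}\quad\text{for all }\ell\text{ and }B\in\mathcal B_\ell.\tag{12}$$

**Step 4. Sum over scales.** Only the sketches are now random. By Hoeffding's inequality, outside an event of probability at most $\sum_\ell10n^{2-5\ell}\le n^{-2}$, every $\hat\rho^{\ell,a}_{ij}$ is within $2^{-\ell}$ of $\rho_{ij}$.

When these estimates hold, $\tau_{ij}=\ell$ implies $2^{-\ell}\le|\rho_{ij}|\le6\cdot2^{-\ell}$. Each row of $B^\ell$ then has at most $4^\ell L$ nonzero entries, each of magnitude at most $7^4\,16^{-\ell}$. Since $L\le s$, we get $|B^\ell|_*\le C4^{-\ell}\sqrt L$. By (12),

$$\sum_\ell|\Gamma(B^\ell)|\le Cn\sqrt{L/s}\sum_\ell\sqrt\ell\,2^{-\ell}\le Cn\sqrt{L/s}.$$

On the exceptional event, use $|\Gamma(\sum_\ell B^\ell)|\le n^2$. Taking expectations and using (11), we obtain $|\Gamma(\rho^{\circ r})|\le Cn\sqrt{L/s}$, uniformly in $r\ge5$.

Finally, $\sin^5(\pi x/2)=\sum_{r\ge5}b_rx^r$ with $\sum_r|b_r|\le\sinh^5(\pi/2)$. Hence $|\Gamma(N^{\circ5})|\le Cn\sqrt{L/s}$. Part (b) follows from

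$$\operatorname{tr}(U^\top N^{\circ5}U)=\sum_iN_{ii}^5+2\Gamma(N^{\circ5}).\qquad∎$$

### B.4 Proof of Lemma 4

We use the interpolation argument behind Turán's second main theorem. Let $P(z)=\prod_t(z^2-x_t^2)$. Chebyshev's bound for monic polynomials, applied in the variable $z^2$, gives $\tau\in[\delta/4,\delta/2]$ with $|P(\tau)|\ge(3\delta^2/64)^b$.

Let $\mathcal C$ be the boundary of the rectangle $\tau\le\operatorname{Re}z\le2$, $|\operatorname{Im}z|\le1$. On its left side $|P(z)|\ge|P(\tau)|$, and on the other sides $|P(z)|\ge1$. Define

$$Q(x)=\frac1{2\pi i}\oint_{\mathcal C}\frac{P(z)-P(x)}{(z-x)P(z)}\,dz.$$

This is a polynomial of degree less than $2b$. The absolute values of the coefficients of $P$ sum to at most $2^b$, and $|z|\le3$ on $\mathcal C$. Expanding $(z^k-x^k)/(z-x)$ shows that the absolute values of the coefficients of $Q$ sum to at most $2(384/\delta^2)^b$.

At each root $x$ of $P$, Cauchy's formula gives $Q(x)=\mathbb I\{x>\tau\}$. The numbers $Q(x_t)-Q(-x_t)$ therefore lie in $\{0,\pm1\}$, and they are not all zero. A nonempty signed sum of distinct powers of two is nonzero, so

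$$\Big|\sum_t2^{-t}\big(Q(x_t)-Q(-x_t)\big)\Big|\ge2^{-b}.$$

The polynomial $Q(x)-Q(-x)$ contains only odd powers below $2b$. For at least one such power $m$,

$$\Big|\sum_t2^{-t}x_t^m\Big|\ge\tfrac14(\delta^2/768)^b.$$

The lemma follows with $\kappa=3072/\delta^2$. ∎
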